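# Optimal Online Balanced Classification with Unknown Class Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

*Balanced accuracy*, the average of the per-class recalls, is a standard measure of performance on imbalanced data. On a stream, it weights each example by the inverse of a class count that is known only at the end. Existing online guarantees assume that these counts are given in advance or that the data are i.i.d. We determine what can be guaranteed against a set of experts when neither assumption holds.

For two classes, the asymptotic minimax regret is exactly $(1-1/e)/2\approx0.316$. If the horizon is also unknown, no algorithm improves on a coin flip in the worst case. We next give an integral test for how much of the best expert's edge over random guessing can be retained. Up to a constant factor, and for nondecreasing $g(j)/j$, an edge $j$ can be converted into an edge $g(j)$ if and only if $\int_0^1 g(j)j^{-2}\,dj<\infty$. Finally, for $K$ classes, imbalance at most $R$, and an expert of balanced accuracy $\beta$, the best guaranteed balanced accuracy is $\Theta(1/K+\beta^2/\ln R)$ whenever $\max\{1/K,R^{-1/2}\}\le\beta\le1/8$.

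## 1 Introduction

Many streams have skewed and shifting label frequencies. Fraud comes in bursts, new topics appear, and classes that were common become rare. Ordinary accuracy says little about a classifier on such a stream, since it can be high even when every rare class is ignored. Balanced accuracy corrects this by giving each class the same total weight.

Balanced accuracy, however, is not a sum of rewards that the learner observes as it goes. A correct prediction on class $k$ is worth an amount proportional to $1/n_k$, where $n_k$ is the *final* number of examples of that class. Later examples therefore change the value of earlier decisions. Wang, Zhao and Hoi (2014) proved online guarantees for this objective when the final class ratio is known beforehand. To our knowledge, what can be achieved on arbitrary streams without that knowledge has remained open.

This paper answers the question in the model of prediction with expert advice. We first reduce the problem, in both directions, to a deterministic game in which the learner sees the current label distribution but not its future. We then give three rules for this game, each with a matching lower bound.

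- The *exponential rule* attains the exact minimax regret $(1-1/e)/2$ for two classes.
- The *anchored rule* retains a $1/\mathrm{polylog}(1/j)$ fraction of any edge $j$. No algorithm retains a constant fraction of every edge.
- The *sampled prior-adjusted rule* has a guarantee that is independent of the number of classes and degrades only logarithmically with the imbalance.

Section 2 defines the problem and Section 3 reviews earlier work. Section 4 introduces the rules and Section 5 states their guarantees and the lower bounds. All proofs are in the appendices.

## 2 Preliminaries

There are $K\ge2$ classes, $N$ experts and $T\ge2$ rounds. A *stream* is an arbitrary sequence $(f_t,y_t)_{t\le T}$, fixed in advance, with advice $f_t\in[K]^N$ and labels $y_t\in[K]$. In round $t$, the learner sees $f_t$, predicts any label $\hat y_t\in[K]$, possibly at random, and then sees $y_t$.

Let $n_k$ be the number of rounds with $y_t=k$. The *balanced accuracy* of a sequence of predictions $\hat y$ is
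$$
B(\hat y)=\frac1K\sum_{k=1}^K\frac1{n_k}\sum_{t=1}^T 1\{\hat y_t=y_t=k\},
$$
and its balanced error is $1-B(\hat y)$. We write $B^*$ for the largest balanced accuracy of an expert. Uniform guessing has expected balanced accuracy $1/K$.

For $K=2$, we call class 1 positive and define the *edge* $J=2B-1$. This is the true positive rate minus the false positive rate. We write $J^*=2B^*-1$.

For $0<\pi<1/K$, let $\mathcal S(T,N,\pi)$ be the set of streams with $n_k\ge\pi T$ for all $k$. Unless stated otherwise, the learner knows $K,N,T$ and $\pi$, but not the counts $n_k$. The minimax regret and its asymptotic value are
$$
\mathrm{Reg}_K(T,N,\pi)=\inf_{\text{algorithms}}\ \sup_{\mathcal S(T,N,\pi)}\big(B^*-\mathbb E\,B(\hat y)\big),
\qquad
\mathrm{Reg}_K^\infty=\sup_{N,\pi}\ \liminf_{T\to\infty}\mathrm{Reg}_K(T,N,\pi).
$$
Our finite-horizon bounds use the quantity
$$
\varepsilon=\sqrt{\frac{\ln\big(6(N+2)K\lceil\log_2T\rceil\big)}{\pi T}},
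$$
which is small once the rarest class has many more than $\ln(NK\ln T)$ examples.

## 3 Background and Related Work

### 3.1 Balanced Accuracy and Prior Adjustment

For a fixed distribution, balanced accuracy is maximized by predicting the class with the largest ratio of conditional probability to prior (Menon et al., 2013, 2021). Cortes, Mohri and Zhong (2025) normalize these ratios into a probability distribution in order to analyze class-weighted surrogate losses. Our multi-class rule samples from a distribution of that form, with running counts in place of the priors.

### 3.2 Existing Online Methods

**Known class counts.** If the $n_k$ are given, balanced accuracy is an ordinary cumulative reward, and exponential weights has vanishing regret on $\mathcal S(T,N,\pi)$. Wang, Zhao and Hoi (2014) and Zhao et al. (2019) bound a weighted sum of sensitivity and specificity for linear predictors. Their bounds set a cost parameter using the final class ratio.

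**Stochastic streams.** On i.i.d. data, running frequencies converge to the final ones. Kotłowski et al. (2024) obtain vanishing regret in this setting for smooth concave functions of the confusion matrix, given accurate probability estimates.

**Non-additive objectives.** Even-Dar et al. (2009) obtain vanishing regret for convex global costs whose optimum in hindsight is concave. Mannor and Shimkin (2008) and Mannor, Tsitsiklis and Yu (2009) show that the optimum in hindsight can be unattainable for ratio objectives and under sample path constraints. They attain relaxed benchmarks using calibration and approachability. Blum and Lykouris (2020) show that the balanced error cannot always be optimized simultaneously on overlapping subgroups.

### 3.3 Limitations of Existing Approaches

The first two lines of work exclude streams whose class frequencies drift unpredictably. The third shows that regret need not vanish for non-additive objectives, but it does not quantify the loss for balanced accuracy. The obvious heuristic, which substitutes running frequencies for final ones, is not sufficient either. Its edge can be almost zero when an expert's edge is almost one (Section 5.4).

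## 4 Prediction Rules

We define our rules in a deterministic game. A *profile* is a left-continuous step function $p\colon(0,1]\to\Delta_K$, where $\Delta_K$ is the probability simplex. It describes the label distribution at each time. Let
$$
x_k(s)=\int_0^sp_k,\qquad X_k=x_k(1).
$$
A *rule* assigns to each profile a measurable function $\theta\colon(0,1]\to\Delta_K$ such that $\theta(s)$ depends only on the restriction of $p$ to $(0,s]$. When all $X_k$ are positive, define
$$
\bar B(\theta)=\frac1K\int_0^1\sum_k\theta_k\frac{p_k}{X_k},
\qquad
\bar B^*=\frac1K\int_0^1\max_k\frac{p_k}{X_k}.
$$
Thus $\bar B^*$ is the best value attainable with knowledge of $X$. A guarantee in this game transfers to arbitrary streams.

**Lemma 1.** *Let $\Phi\colon[0,1]\to(-\infty,1]$ be nondecreasing and $1$-Lipschitz. Suppose that a rule satisfies $\bar B(\theta)\ge\Phi(\bar B^*)$ on every profile with $\min_kX_k\ge\pi/2$. Then there is a randomized algorithm such that, on every stream in $\mathcal S(T,N,\pi)$,*
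$$
\mathbb E\,B(\hat y)\ge\Phi(B^*)-20\varepsilon.
$$
*The algorithm evaluates the rule $O(T^2\ln K)$ times per round, and it uses $\pi$ only if the rule does.*

The proof, in Appendix A, constructs a profile online that passes a small set of statistical tests. The method is defensive forecasting (Vovk, Takemura and Shafer, 2005), and it is close to the conditionally unbiased predictions of Noarov et al. (2023). Each round's minimax problem is solved by the method of Freund and Schapire (1999).

For two classes, we abbreviate $p=p_1$, $\theta=\theta_1$, $x=x_1$, $z=x_2$, $X=X_1$ and $Z=1-X$.

### 4.1 The Exponential Rule

Let
$$
h(v)=\int_0^1e^{-w(1-v)}\,dw,\qquad\text{so that}\qquad(1-v)h(v)=1-e^{v-1}.
$$
On $[0,1]$, the function $h$ is increasing and satisfies $e^{v-1}\le h(v)\le1$. At a time $s<1$, put
$$
\mu_+=(1-z)\,h\Big(\frac z{1-x}\Big),\qquad \mu_-=(1-x)\,h\Big(\frac x{1-z}\Big),
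$$
and predict the positive class with probability
$$
\theta=\begin{cases}
0&\text{if }p\le x,\\
1-\mu_+&\text{if }x<p<1-z\text{ and }p\le\frac12,\\
\mu_-&\text{if }x<p<1-z\text{ and }p>\frac12,\\
1&\text{if }p\ge1-z.
\end{cases}\tag{1}
$$
The final frequency $X$ must lie in $[x,1-z]$, so the first and last cases are optimal whatever happens later. In between, the rule randomizes. When positives are very rare, the second case gives $\theta\approx e^{s-1}$. A similar exponential schedule appears in randomized ski rental (Karlin et al., 1994).

### 4.2 The Anchored Rule

Let $\omega\colon(0,1]\to[0,\infty)$ be nondecreasing, with $\omega(1)+\int_0^1\omega(s)s^{-1}ds\le\frac12$. Write $\bar p(s)=x(s)/s$ for the running frequency and $\sigma(s)=\operatorname{sign}(p(s)-\bar p(s))$. The rule is
$$
\theta(s)=\frac12+\omega(s)\sigma(s)+\int_0^s\frac{\omega(v)\sigma(v)}v\,dv.\tag{2}
$$
The condition on $\omega$ keeps $\theta$ in $[0,1]$. The first and third terms together equal the running average of $\theta$. The rule therefore departs from its own past average by $\omega(s)$, in the direction suggested by the running frequency.

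### 4.3 The Sampled Prior-Adjusted Rule

For any number of classes, let
$$
r_k(s)=\frac{p_k(s)}{\pi+x_k(s)},\qquad\theta_k(s)=\frac{r_k(s)}{\sum_lr_l(s)}.\tag{3}
$$
This rule samples from the adjusted distribution instead of predicting its mode.

## 5 Theoretical Analysis

### 5.1 From Algorithms to Rules

Our lower bounds use a converse of Lemma 1. We identify a label with the corresponding vertex of $\Delta_K$.

**Lemma 2.** *Let $\mathcal P$ be a finite set of profiles with $\min_kX_k>\pi$, and let $f^1,\dots,f^N\colon(0,1]\to[K]$ be left-continuous step functions. Let $\Phi\colon[0,1]\to\mathbb R$ be nondecreasing. Suppose that, along an infinite sequence of horizons, there are algorithms with $\mathbb E\,B(\hat y)\ge\Phi(B^*)-o(1)$ uniformly on $\mathcal S(T,N,\pi)$. Then there is a rule on $\mathcal P$ such that, for every $p\in\mathcal P$,*
$$
\bar B(\theta)\ge\Phi(\beta)\qquad\text{whenever }0\le\beta<\max_i\bar B(f^i).
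$$
*Suppose further that one algorithm, which is not told the horizon, satisfies the hypothesis for all horizons. Then the conclusion also holds on each prefix $(0,s]$ that ends at a breakpoint and has $\min_kx_k(s)>\pi s$. On such a prefix, $\bar B$ is computed with $x_k(s)$ in place of $X_k$.*

The proof is in Appendix B.

### 5.2 Minimax Regret for Two Classes

**Theorem 3.** *For two classes,*
$$
\mathrm{Reg}_2^\infty=\frac12\Big(1-\frac1e\Big).
$$
*The algorithm obtained from rule (1) does not use $\pi$, and on every stream in $\mathcal S(T,N,\pi)$ it satisfies*
$$
B^*-\mathbb E\,B(\hat y)\le\frac12\Big(1-\frac1e\Big)+20\varepsilon.
$$
*Moreover, for every $\pi<1/2$ and $N\ge4$, we have $\liminf_T\mathrm{Reg}_2(T,N,\pi)\ge\frac{1-2\pi}{4(1-\pi)}$.*

The upper bound is proved in Appendix C. Its potential function depends on the unknown frequency $X$, and the main step is to show that the single choice (1) works for all values of $X$ at once.

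The lower bounds are proved in Appendix D. The adversary raises the positive rate geometrically and stops at an unknown time, as in lower bounds for one-way trading (El-Yaniv et al., 2001). This construction uses severe imbalance to approach the constant $0.316$. The last statement shows that much of the regret is already present at mild imbalance: it exceeds $0.22$ for $\pi=0.1$.

Rule (1) uses the horizon, and this is unavoidable.

**Theorem 4.** *Let $K=2$. For every $\delta\in(0,1/2)$, there are $N$ and $\pi>0$ with the following property. For every algorithm that is not told $T$, there are arbitrarily large $T$ and streams in $\mathcal S(T,N,\pi)$ on which*
$$
B^*\ge1-\delta\qquad\text{and}\qquad\mathbb E\,B(\hat y)\le\tfrac12+\delta.
$$

The proof is also in Appendix D.

### 5.3 Attainable Edges

Theorem 3 guarantees a positive edge only when $J^*>1-1/e$. We now consider guarantees that apply to every edge. Call a nondecreasing function $g\colon[0,1]\to[0,1]$ with $g(0)=0$ *attainable* if, for all $N$ and $\pi$, there are algorithms with
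$$
\mathbb E\,J(\hat y)\ge g(J^*)-o(1)\qquad(T\to\infty)
$$
uniformly over the streams in $\mathcal S(T,N,\pi)$ with $J^*\ge0$.

**Theorem 5.** *If $g$ is attainable, then*
$$
\int_0^1\frac{g(j)}{j^2}\,dj\le1.\tag{4}
$$
*Conversely, if (4) holds and $g(j)/j$ is nondecreasing, then $g/14$ is attainable. Specifically, an algorithm obtained from rule (2) satisfies $\mathbb E\,J(\hat y)\ge g(J^*)/14-40\varepsilon$ whenever $J^*\ge0$.*

For example, one algorithm achieves
$$
\mathbb E\,J(\hat y)\ge\frac{J^*}{14\ln^2(e/J^*)}-40\varepsilon
$$
for all $J^*>0$. In contrast, neither $cj$ nor $cj/\ln(e/j)$ is attainable for any $c>0$.

The proof, in Appendix E, views the edge as a covariance between $\theta$ and $p$. A continuous form of the updating formula of Welford (1962) then replaces the unknown final mean by running means.

### 5.4 Many Classes

Write $\pi=1/(KR)$, so that $R>1$ bounds the ratio of the average class size to the smallest one. Let $A_K(\beta,R)$ be the supremum of the values $v$ with the following property: for every $N$, some algorithms achieve $\mathbb E\,B(\hat y)\ge v-o(1)$ uniformly over the streams in $\mathcal S(T,N,\pi)$ with $B^*\ge\beta$.

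**Theorem 6.** *On every stream in $\mathcal S(T,N,1/(KR))$, the algorithm obtained from rule (3) satisfies*
$$
\mathbb E\,B(\hat y)\ge\frac{(B^*)^2}{3\ln(1+R)}-20\varepsilon.
$$
*If $\max\{1/K,R^{-1/2}\}\le\beta\le1/8$, then*
$$
\max\Big\{\frac1K,\frac{\beta^2}{3\ln(1+R)}\Big\}\le A_K(\beta,R)\le\frac6K+\frac{360\,\beta^2}{\ln R}.
$$
*Finally, $1-H_K/K\le\mathrm{Reg}_K^\infty\le1-1/K$, where $H_K=\sum_{i=1}^K1/i$.*

The proof is in Appendix F. The guarantee holds because the normalizer in (3) has integral at most $K\ln(1+R)$. In the lower bound, classes disappear in a random order, as vertices do in the hard instance for online matching (Karp, Vazirani and Vazirani, 1990).

**Comparison and Discussion.** Consider the plug-in rule that predicts a class maximizing $p_k(s)/x_k(s)$. On the full increasing profile of Appendix D, it predicts the positive class on all of the $m$ blocks except possibly the first. Its edge is thus at most $2/m$, while an expert's edge tends to one. Its worst-case regret is therefore at least that of a coin flip, although it is given the exact current label distribution.

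The two-class guarantees extend to every hypothesis set of Littlestone dimension $d$, since such a set can be simulated by at most $(T+1)^d$ experts (Ben-David, Pál and Shalev-Shwartz, 2009). The experts in the $(1-1/e)/2$ lower bound are indicators of disjoint sets, so that constant is already reached in dimension one.

## 6 Conclusion

We determined the cost of not knowing the class frequencies in online balanced classification. For two classes, we obtained the exact minimax regret and an integral test for the attainable edges. For many classes, we obtained the optimal guarantee up to constant factors in the stated range. Two finer quantities remain open: the exact value of $\mathrm{Reg}_K^\infty$ for $K\ge3$, and the exact two-class regret at each fixed $\pi$.

## References

- S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- A. Blum and T. Lykouris. Advancing subgroup fairness via sleeping experts. *ITCS*, 2020.
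- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- C. Cortes, M. Mohri and Y. Zhong. Improved balanced classification with theoretically grounded loss functions. *NeurIPS*, 2025.
- R. El-Yaniv, A. Fiat, R. Karp and G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 2001.
- E. Even-Dar, R. Kleinberg, S. Mannor and Y. Mansour. Online learning for global cost functions. *COLT*, 2009.
- Y. Freund and R. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 1999.
- A. Karlin, M. Manasse, L. McGeoch and S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 1994.
- R. Karp, U. Vazirani and V. Vazirani. An optimal algorithm for on-line bipartite matching. *STOC*, 1990.
- W. Kotłowski, M. Wydmuch, E. Schultheis, R. Babbar and K. Dembczyński. A general online algorithm for optimizing complex performance metrics. *ICML*, 2024.
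- S. Mannor and N. Shimkin. Regret minimization in repeated matrix games with variable stage duration. *Games and Economic Behavior*, 2008.
- S. Mannor, J. Tsitsiklis and J. Y. Yu. Online learning with sample path constraints. *JMLR*, 2009.
- A. Menon, H. Narasimhan, S. Agarwal and S. Chawla. On the statistical consistency of algorithms for binary classification under class imbalance. *ICML*, 2013.
- A. Menon, S. Jayasumana, A. Rawat, H. Jain, A. Veit and S. Kumar. Long-tail learning via logit adjustment. *ICLR*, 2021.
- G. Noarov, R. Ramalingam, A. Roth and S. Xie. High-dimensional prediction for sequential decision making. arXiv preprint, 2023.
- V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. *AISTATS*, 2005.
- J. Wang, P. Zhao and S. Hoi. Cost-sensitive online classification. *IEEE TKDE*, 2014.
- B. Welford. Note on a method for calculating corrected sums of squares and products. *Technometrics*, 1962.
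- P. Zhao, Y. Zhang, M. Wu, S. Hoi, M. Tan and J. Huang. Adaptive cost-sensitive online classification. *IEEE TKDE*, 2019.

## Appendix A. From rules to algorithms: proof of Lemma 1

The claim is trivial if $\varepsilon>1$, so assume $\varepsilon\le1$.

**The algorithm.** In round $t$, the algorithm chooses a forecast $q_t\in\Delta_K$. The forecasts define a profile, equal to $q_t$ on $((t-1)/T,t/T]$. Given the earlier forecasts, let $\theta_t(q)$ be the average output of the rule on this interval when $q_t=q$. Computing $\theta_t(q)$ counts as one evaluation of the rule. The algorithm draws $\hat y_t$ from $\theta_t(q_t)$.

To choose $q_t$, we associate $N+2$ tests with each class $k$. Their weights in round $t$ are
$$
\varphi_t(q)=1,\qquad\varphi_t(q)=\theta_{t,k}(q),\qquad\varphi_t(q)=1\{f_{t,i}=k\}\quad(i\in[N]).
$$
For each test and each $\lambda\in\{\pm2^{-j}:1\le j\le\lceil\log_2T\rceil\}$, consider
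$$
\exp\Big(\sum_{\tau\le t}\varphi_\tau(q_\tau)\big[\lambda1\{y_\tau=k\}-(e^\lambda-1)q_{\tau,k}\big]\Big).
$$
There are $M=2(N+2)K\lceil\log_2T\rceil$ such quantities. Let $W_t$ be their average, so that $W_0=1$.

Let $G(q,y)\in[0,e]$ be the value of $W_t/W_{t-1}$ when $q_t=q$ and $y_t=y$. For $\varphi\in[0,1]$, convexity gives
$$
1+q_k(e^{\lambda\varphi}-1)\le1+q_k\varphi(e^\lambda-1)\le\exp\big(q_k\varphi(e^\lambda-1)\big).
$$
Hence $\sum_yq_yG(q,y)\le1$ for every $q$.

Run exponential weights over the $K$ labels for $m=\lceil4T^2\ln K\rceil$ steps, giving the iterate $q^{(i)}$ the gain vector $G(q^{(i)},\cdot)$. For gains in $[0,e]$, its regret is at most $e\sqrt{m\ln K/2}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Therefore
$$
\max_y\frac1m\sum_{i=1}^mG(q^{(i)},y)\le1+e\sqrt{\frac{\ln K}{2m}}\le1+\frac1T.
$$
The algorithm draws $q_t$ uniformly from these $m$ iterates. It follows that $\mathbb E\,W_T\le(1+1/T)^T\le e$.

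**Accuracy of the forecasts.** Put $L=\ln(1+MW_T)\ge0$. By Jensen's inequality, $\mathbb E\,L\le\ln(3M)=\pi T\varepsilon^2$. For a test of class $k$, let
$$
S=\sum_t\varphi_t(q_t)1\{y_t=k\}\le n_k,\qquad\bar S=\sum_t\varphi_t(q_t)q_{t,k}\le TX_k.
$$
Every $\lambda$ in the grid satisfies $\lambda S-(e^\lambda-1)\bar S\le L$. Using both signs and $e^\lambda-1\le\lambda+\lambda^2$, we obtain, for every positive $\lambda$ in the grid,
$$
|S-\bar S|\le\lambda\bar S+\frac L\lambda\le\lambda n_k+\frac12|S-\bar S|+\frac L\lambda.
$$
Let $D$ be the maximum of $|S-\bar S|/n_k$ over all classes and tests. Then $D\le2\lambda+2L/(\lambda\pi T)$. Since $1/T\le\varepsilon\le1$, the grid contains some $\lambda\in[\varepsilon/2,\varepsilon]$. Thus
$$
\mathbb E\,D\le2(\lambda+\varepsilon^2/\lambda)\le5\varepsilon.
$$

**Conclusion.** Suppose $D\le1/2$. The constant test gives $|TX_k-n_k|\le Dn_k$, so $X_k\ge\pi/2$. For every test,
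$$
\Big|\frac S{n_k}-\frac{\bar S}{TX_k}\Big|\le\frac{|S-\bar S|}{n_k}+\frac{\bar S}{TX_k}\cdot\frac{|TX_k-n_k|}{n_k}\le2D.
$$
The tests of the best expert give $\bar B^*\ge B^*-2D$. The tests of the learner then give
$$
\mathbb E[B(\hat y)\mid q_1,\dots,q_T]\ge\bar B(\theta)-2D\ge\Phi(\bar B^*)-2D\ge\Phi(B^*)-4D.
$$
The final bound also holds when $D>1/2$, since it is then negative. Taking expectations proves the lemma. ∎

## Appendix B. From algorithms to rules: proof of Lemma 2

Partition $(0,1]$ into finitely many left-open intervals on which all the profiles and all the $f^i$ are constant. For $p\in\mathcal P$, generate a stream with advice $f_{t,i}=f^i(t/T)$ and independent labels $y_t\sim p(t/T)$.

On each interval, let $\theta^T$ be the average of the laws of $\hat y_t$ over the rounds in that interval. If two profiles agree up to a point of an interval, then they agree up to its end, and so they give the same $\theta^T$ on it. Along a subsequence of horizons, the finitely many values of $\theta^T$ converge. Their limits define a rule $\theta$ on $\mathcal P$.

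Let $S_k=\sum_t1\{\hat y_t=y_t=k\}$. The label $y_t$ is independent of $\hat y_t$, so $\mathbb E\,S_k/T\to\int\theta_kp_k$. With the convention $0/0=0$, the inequality $S_k\le n_k$ gives
$$
\Big|\frac{S_k}{n_k}-\frac{S_k}{TX_k}\Big|\le\frac{|n_k-TX_k|}{TX_k}.
$$
The right side tends to zero in expectation by the law of large numbers. Hence $\mathbb E\,B(\hat y)\to\bar B(\theta)$.

Likewise, the balanced accuracy of expert $i$ tends to $\bar B(f^i)$ in probability. With probability tending to one, the stream therefore belongs to $\mathcal S(T,N,\pi)$ and has $B^*\ge\beta$. Averaging the assumed guarantee over the stream gives $\bar B(\theta)\ge\Phi(\beta)$.

An algorithm that is not told the horizon behaves on the first $\lfloor sT\rfloor$ rounds exactly as it does on the stream that ends there. The same argument thus applies to each of the stated prefixes. ∎

## Appendix C. The exponential rule: proof of the upper bound in Theorem 3

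**Lemma 7.** *If $0\le x,z\le1/2$ and $x+z<1$, then $\mu_++\mu_-\ge1$.*

*Proof.* Put $u=1-z$, $v=1-x$, $w=1-x-z$ and $d=|u-v|$. Then $u+v=1+w$ and $d\le\min\{w,1/2\}$. For $c\in(0,1]$,
$$
h(1-c)=\frac{1-e^{-c}}c\ge1-\frac c2+\frac{c^2}6-\frac{c^3}{24}\ge1-\frac c2+\frac{c^2}8.
$$
We have $\mu_+=u\,h(1-w/v)$ and $\mu_-=v\,h(1-w/u)$. Using $d\le w$ in the second step,
$$
\mu_++\mu_--1\ge-\frac{wd^2}{2uv}+\frac{w^2}{8uv}\Big(\frac{u^2}v+\frac{v^2}u\Big)\ge\frac{w^2}{8uv}\Big(\frac{u^2}v+\frac{v^2}u-4d\Big).
$$
Moreover,
$$
\frac{u^2}v+\frac{v^2}u=u+v+d^2\Big(\frac1u+\frac1v\Big)\ge1+d+2d^2.
$$
The last bracket in the preceding display is therefore at least $(1-d)(1-2d)\ge0$. ∎

Fix a profile with $0<X<1$. Exchanging the classes preserves rule (1), except for the tie at $p=1/2$. We allow either choice at this tie, and may thus assume $X\le1/2\le Z$.

Let $a=p/X$ and $b=(1-p)/Z$, so that $a\ge b$ if and only if $p\ge X$. Then
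$$
2\big(\bar B^*-\bar B(\theta)\big)=\int_0^1\Delta,\qquad\Delta=(1-\theta)(a-b)_++\theta(b-a)_+.
$$
Define
$$
\xi=\frac xX,\qquad\zeta=\frac zZ,\qquad E=e^{\zeta-1},\qquad V=(1-\xi)(1-E).
$$
We have $V(0)=1-1/e$ and $V(1)=0$. Away from the breakpoints,
$$
-V'=(1-E)a+(1-\xi)Eb\ge0.
$$
It suffices to show that $\Delta\le-V'$.

If $p\le x$, then $p\le X$ and $\theta=0$. If $p\ge1-z$, then $p\ge X$ and $\theta=1$. In both situations $\Delta=0$. Assume from now on that $x<p<1-z$. Let $\zeta_0=z/(1-x)$ and $E_0=e^{\zeta_0-1}$. Since $Z\le1-x$, we have $\zeta_0\le\zeta$.

**Case I: $p\ge X$.** We first check that $1-\theta\le\mu_+$. This is an equality unless $\theta=\mu_-$ is used. In that event $p\ge1/2$, so $z<1/2$. Since also $x\le X\le1/2$, Lemma 7 gives the inequality.

Next, $p<1-z$ implies
$$
\frac ba=\frac{(1-p)X}{pZ}\ge\frac{\zeta X}{1-z},\qquad\text{and hence}\qquad1-\frac ba\le\frac{1-\zeta}{1-z}.
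$$
Therefore
$$
\Delta\le\mu_+\frac{1-\zeta}{1-z}\,a=h(\zeta_0)(1-\zeta)a\le h(\zeta)(1-\zeta)a=(1-E)a\le-V'.
$$

**Case II: $p<X$.** Here $p<1/2$, so $\theta=1-\mu_+$. Let $\rho=a/b<1$. From $p>x$ we get
$$
\rho\ge\frac{xZ}{(1-x)X}=\frac{\xi Z}{1-x}.
$$
This implies $1-\xi\ge(1-x)(1-\rho)$. Because $Z\ge X$, it also implies $\rho\ge x\ge x(1-\rho)$. Thus
$$
-V'=b\big[(1-E)\rho+(1-\xi)E\big]\ge(b-a)\big[x+(1-2x)E\big]\ge(b-a)\big[x+(1-2x)E_0\big].
$$
It remains to compare the last bracket with $\theta$. Using $1-z=(1-\zeta_0)+x\zeta_0$ and $(1-\zeta_0)h(\zeta_0)=1-E_0$, we find
$$
\theta=E_0-x\zeta_0h(\zeta_0)=E_0-x\big(h(\zeta_0)-1+E_0\big)\le x+(1-2x)E_0,
$$
where the last step uses $h(\zeta_0)\ge E_0$. Hence $\Delta=\theta(b-a)\le-V'$.

Integrating gives $\bar B(\theta)\ge\bar B^*-(1-1/e)/2$. Lemma 1 completes the proof. ∎

## Appendix D. Negative results for two classes: proofs of the lower bounds in Theorems 3 and 4

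**Increasing profiles.** Fix $m\ge2$ and $\alpha\in(0,1/2)$. Divide $(0,1]$ into $m$ equal blocks, and let expert $i\in[m]$ predict the positive class exactly on block $i$. For $I\in[m]$, we consider profiles with
$$
p=\alpha^{m+1-i}\quad\text{on block }i,\qquad i\le I.
$$
Their continuations after block $I$ are specified below and in Appendix E. All of them have $p\le\alpha$ throughout, so any $\pi<\alpha^m/m$ is admissible in Lemma 2.

For a given rule, let $\theta_i$ be its average on block $i$. This value is the same for all $I\ge i$. Let $\bar\theta_I=\frac1I\sum_{i\le I}\theta_i$, and note that
$$
\theta_I-\bar\theta_I=(I-1)(\bar\theta_I-\bar\theta_{I-1})\qquad(I\ge2).\tag{5}
$$

Consider the prefix formed by the first $I$ blocks. Block $I$ carries at least a $1-\alpha$ fraction of its positive mass and at most a $1/I$ fraction of its negative mass. On this prefix, the rule has true positive rate at most $\theta_I+\alpha$ and false positive rate at least $(1-\alpha)\bar\theta_I$. The edges on the prefix therefore satisfy
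$$
\text{edge of the rule}\le\theta_I-\bar\theta_I+2\alpha,\qquad\text{edge of expert }I\ge1-\alpha-\frac1I.\tag{6}
$$

**The constant in Theorem 3.** Continue profile $I$ with $p=0$ after block $I$. On the whole interval, expert $I$ has edge at least $1-\alpha-1/m$, and the rule has edge at most
$$
\theta_I-\frac1m\sum_{i<I}\theta_i+2\alpha.
$$
Let $c_m=(1+1/m)^{1-m}$. Suppose that $\theta_I-\frac1m\sum_{i<I}\theta_i>c_m$ for every $I$. By induction, $\theta_I>c_m(1+1/m)^{I-1}$, so $\theta_m>1$, which is impossible. On some profile, the rule's edge is therefore at most $c_m+2\alpha$.

Let $r=\liminf_T\mathrm{Reg}_2(T,m,\pi)$. Lemma 2 with $\Phi(\beta)=\beta-r$ gives
$$
2r\ge1-c_m-3\alpha-\frac1m.
$$
Letting $m\to\infty$ and $\alpha\to0$ yields $\mathrm{Reg}_2^\infty\ge(1-1/e)/2$.

**The bound for fixed $\pi$.** Take $\pi'\in(\pi,1/2)$. Consider the two profiles with $p=1/2$ on $(0,2\pi']$, followed by $p=0$ or by $p=1$. Use the four experts that are constant on each of the two parts. For each profile, one of them attains $\bar B^*$.

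With $a,b$ as in Appendix C, the integral of $a-b$ over the first part is $\pm(1-2\pi')/(1-\pi')$, with opposite signs for the two profiles. A rule acts identically on this part in both. For one of the profiles, it therefore has
$$
\int_0^1\Delta\ge\frac{1-2\pi'}{2(1-\pi')}.
$$
Apply Lemma 2 as above and let $\pi'$ decrease to $\pi$. Duplicating experts extends the bound to all $N\ge4$. ∎

**Proof of Theorem 4.** Take $m=m_0^2$ and the full increasing profile, with $I=m$. By (5),
$$
\sum_{I=m_0+1}^m\frac{\theta_I-\bar\theta_I}{I-1}=\bar\theta_m-\bar\theta_{m_0}\le1.
$$
Since $\sum_{I=m_0+1}^m1/(I-1)\ge\ln m_0$, some $I>m_0$ has $\theta_I-\bar\theta_I\le1/\ln m_0$. Choose $m_0$ and $\alpha$ so that
$$
\frac1{\ln m_0}+2\alpha<2\delta\qquad\text{and}\qquad\alpha+\frac1{m_0}<2\delta.
$$
By (6), every rule has a prefix on which its balanced accuracy is below $1/2+\delta$, while that of an expert exceeds $1-\delta$. If the theorem failed for $N=m$ and $\pi<\alpha^m/m$, this would contradict the last statement of Lemma 2 with $\Phi(\beta)=(1/2+\delta)1\{\beta\ge1-\delta\}$. ∎

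## Appendix E. The integral test: proof of Theorem 5

For two classes, the edge of $\theta$ on a profile is
$$
\bar J(\theta)=2\bar B(\theta)-1=\int_0^1\theta\,(a-b)=\frac1{XZ}\int_0^1\theta\,(p-X).\tag{7}
$$
We write $\bar J^*=2\bar B^*-1$.

**Necessity.** Use the profiles of Appendix D with $\alpha<1/m$. After block $I$, keep $p$ constant at its average over the first $I$ blocks. This constant equals $X$, so the continuation contributes nothing to (7). Every edge on the whole interval is thus $I/m$ times the corresponding edge on the prefix.

By (6), expert $I$ has edge greater than $(I-2)/m$. Apply Lemma 2 with $\Phi(\beta)=(1+g(2\beta-1))/2$ for $\beta\ge1/2$ and $\Phi(\beta)=0$ otherwise. Together with (5) and (6), it gives
$$
g\Big(\frac{I-2}m\Big)\le\frac{I(I-1)}m(\bar\theta_I-\bar\theta_{I-1})+2\alpha\qquad(2\le I\le m).
$$
Multiply by $m/(I(I-1))$, sum over $I$, and let $\alpha\to0$. This yields
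$$
\sum_{I=2}^m\frac m{I(I-1)}\,g\Big(\frac{I-2}m\Big)\le1.
$$
The coefficient of the $I$-th term is $\int_{(I-1)/m}^{I/m}j^{-2}dj$. Since $g$ is nondecreasing, it follows that $\int_{2/m}^1g(j-2/m)j^{-2}dj\le1$. A monotone function is continuous almost everywhere, so (4) follows by monotone convergence as $m\to\infty$.

**Sufficiency.** We first compute the edge of rule (2). We have $\int_0^1(p-X)=0$ and $\int_v^1(p-X)=-v(\bar p(v)-X)$. Fubini's theorem then gives
$$
\int_0^1\theta\,(p-X)=\int_0^1\omega\sigma\,(p-X)-\int_0^1\omega\sigma\,(\bar p-X)=\int_0^1\omega\,|p-\bar p|.\tag{8}
$$

Next, let $\phi\colon(0,1]\to[0,1]$ be measurable, with running average $\bar\phi$. The function $s\mapsto\int_0^s\phi p-s\bar\phi(s)\bar p(s)$ tends to zero at $0$, and its derivative is $(\phi-\bar\phi)(p-\bar p)$ almost everywhere. Thus
$$
\int_0^1\phi\,(p-X)=\int_0^1(\phi-\bar\phi)(p-\bar p).\tag{9}
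$$

Fix $\delta\in(0,1]$. On $(\delta,1]$, let $\phi=1\{p>X\}$. On $(0,\delta]$, let $\phi=1$ if $X\le1/2$ and $\phi=0$ otherwise. We have $b\le2$ in the first case and $a\le2$ in the second. In either case, $\bar J(\phi)\ge\bar J^*-2\delta$.

Since $\phi=\bar\phi$ on $(0,\delta]$, equations (7) and (9) give
$$
\bar J^*-2\delta\le\frac1{XZ}\int_\delta^1|p-\bar p|.
$$
Combining this with (8) and the monotonicity of $\omega$, we obtain
$$
\bar J(\theta)\ge\Psi(\bar J^*),\qquad\Psi(j)=\sup_{0<\delta\le1}\omega(\delta)(j-2\delta)_+.
$$
The function $\Psi$ is nondecreasing and $\frac12$-Lipschitz. Lemma 1 with $\Phi(\beta)=(1+\Psi(2\beta-1))/2$ gives $\mathbb E\,J(\hat y)\ge\Psi(J^*)-40\varepsilon$.

Finally, choose
$$
\omega(s)=\frac{g(\min\{4s,1\})}{7\min\{4s,1\}}.
$$
This function is nondecreasing. By (4) and $g(1)\le1$,
$$
\omega(1)+\int_0^1\frac{\omega(s)}s\,ds\le\frac{2+\ln4}7<\frac12,
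$$
so it is admissible in (2). Taking $\delta=j/4$ shows that $\Psi(j)\ge g(j)/14$. ∎

## Appendix F. Many classes: proof of Theorem 6

**The guarantee.** Fix a profile with $\min_kX_k\ge\pi/2$, and let $Q=\sum_kr_k$. By concavity of the logarithm,
$$
\int_0^1Q=\sum_k\ln\Big(1+\frac{X_k}\pi\Big)\le K\ln(1+R).
$$
Let $u_k=p_k/X_k$, and let $j=j(s)$ maximize $u_k(s)$. Then $p_j>0$, so $\theta_j>0$, and
$$
\frac{u_j}{\theta_j}=Q\,\frac{\pi+x_j}{X_j}\le3Q.
$$
By the Cauchy–Schwarz inequality,
$$
(K\bar B^*)^2=\Big(\int_0^1u_j\Big)^2\le\int_0^1\theta_ju_j\cdot\int_0^1\frac{u_j}{\theta_j}\le K\bar B(\theta)\cdot3K\ln(1+R).
$$
The function $\beta\mapsto\beta^2/(3\ln(1+R))$ is nondecreasing and $1$-Lipschitz on $[0,1]$, so Lemma 1 gives the first claim. Together with uniform guessing, this proves the lower bound on $A_K(\beta,R)$.

**The hard profiles.** Set
$$
M=\Big\lfloor\frac1{4\beta}\Big\rfloor,\qquad L=\min\Big\{\lfloor\log_2(\beta R)\rfloor,\Big\lfloor\frac KM\Big\rfloor\Big\},\qquad G=\Big\lfloor\frac K{ML}\Big\rfloor.
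$$
The assumptions give $M\ge2$, $L\ge1$ and $K/(2ML)\le G\le K/(ML)$. Form $G$ disjoint groups of $ML$ classes each.

A profile consists of $L$ periods followed by a final block.

- In period $j$, each group has one block. In this block, $p$ is uniform on the $ML-j+1$ surviving classes of the group, and each of them receives mass $2^j\tau$.
- At the end of each period, one surviving class of each group *retires* and never appears again.
- In the final block, $p$ is uniform on all classes that have not retired, including those outside the groups. Each receives mass $2^{L+1}M\tau$.

The constant $\tau$ makes the total length one. The block boundaries do not depend on which classes retire. Let $\mathcal P$ contain one profile for each retirement order.

Each class has mass between $2\tau$ and $2^{L+2}M\tau$, and the largest mass is at least $1/K$. Hence
$$
\min_kX_k\ge\frac1{2^{L+1}MK}\ge\frac2{KR}>\pi.
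$$

For each order, include an expert that predicts, on every group block, the class that retires at the end of that period under this order. Its prediction on the final block is a fixed arbitrary label. A retired class receives more than half of its mass in its last period. The expert with the correct order therefore has balanced accuracy greater than
$$
\frac{GL}{2K}\ge\frac1{4M}\ge\beta.
$$

**The value of a rule.** Draw the retirement order uniformly at random, and consider a group block in period $j$. Condition on the retirements before period $j$, which determine the rule on this block.

For each $0\le i\le L-j$, a given survivor retires at the end of period $j+i$ with probability $1/(ML-j+1)\le2/(ML)$. In that event, the block carries at most a $2^{-i}$ fraction of its mass. If it never retires, the fraction is at most $2^{j-L-1}/M$. The probabilities assigned by the rule sum to one, so the expected contribution of the block to the sum of the recalls is at most
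$$
\frac4{ML}+\frac{2^{j-L-1}}M.
$$
Summing over $j$ gives at most $5/M$ per group. The final block contributes at most one in total. Every rule therefore has a profile on which
$$
\bar B(\theta)\le\frac{5G/M+1}K\le\frac5{M^2L}+\frac1K.
$$

If $L=\lfloor K/M\rfloor$, then $L\ge K/(2M)$ and the first term is at most $5/K$. Otherwise $L=\lfloor\log_2(\beta R)\rfloor$. Since $\beta R\ge\sqrt R\ge8$, we then have $L\ge\frac12\ln R$. As $M\ge1/(6\beta)$, the first term is at most $360\beta^2/\ln R$.

Applying Lemma 2 with $\Phi=v\cdot1\{\,\cdot\ge\beta\}$, for any $0\le v<A_K(\beta,R)$, proves the upper bound on $A_K(\beta,R)$.

**The minimax regret.** Uniform guessing gives $\mathrm{Reg}_K^\infty\le1-1/K$. For the lower bound, use one group of $K$ classes, $K$ periods and no final block. Give each survivor mass $\alpha^{-j}\tau$ in period $j$, where $\alpha\in(0,1)$.

The expert with the correct order has balanced accuracy at least $1-\alpha$. By the same conditioning argument, period $j$ contributes at most $1/((K-j+1)(1-\alpha))$ to the expected sum of the recalls of any rule. Lemma 2, with $\pi$ below the smallest class mass, gives
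$$
\mathrm{Reg}_K^\infty\ge1-\alpha-\frac{H_K}{K(1-\alpha)}.
$$
Letting $\alpha\to0$ completes the proof. ∎
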